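# Regret Distributions in Stochastic Bandits: The Achievable Region

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider regret minimization in $K$-armed stochastic bandits with horizon $T$, and ask which bounds on the distribution of the regret can hold on all instances. A small expected regret is known to force a heavy tail, but existing results describe this trade-off only up to constant factors. We characterize all sets of guarantees that can be met simultaneously, up to an additive $O(\sqrt{KT})$ that does not depend on the confidence levels. Up to this term, and for bounds below $T/8$, some algorithm keeps its regret below $q(\delta)$ with probability $1-\delta$ for all $\delta\le 1/2$ if and only if
$$\sum_{k=1}^K w_k\,q(\delta_k)\ \ge\ \sum_{k=1}^K\sqrt{2T\,w_k(1-w_k)\log(1/\delta_k)}$$
for all probability vectors $w$ and all levels $\delta_1,\dots,\delta_K$. A bound on the expected regret enters the same inequality as the level $\delta=1$. Every such $q$ is attained by an index algorithm with an explicit bonus. As a consequence, we obtain the Pareto frontier between expected and high-probability regret in closed form, with sharp constants for every $K$.

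## 1 Introduction

We study the distribution of the regret in stochastic bandits. There are $K\ge2$ arms and $T\ge K$ rounds. In round $t$, the learner selects an arm $A_t$ and receives an independent reward $X_t$ from the distribution of that arm. Arm $k$ has an unknown mean $\mu_k$ and a gap $\Delta_k=\max_j\mu_j-\mu_k$. If $N_k(t)$ is the number of pulls of arm $k$ in the first $t$ rounds, the regret is the random variable
$$R_T=\sum_{k=1}^K\Delta_kN_k(T).$$
Let $\mathcal S$ be the class of instances with gaps at most $1$ and $1$-sub-Gaussian rewards: a reward $X$ of arm $k$ satisfies $\mathbb E e^{\theta(X-\mu_k)}\le e^{\theta^2/2}$ for all real $\theta$. Let $\mathcal G\subset\mathcal S$ be the subclass with unit-variance Gaussian rewards. Algorithms may be randomized and may know $K$ and $T$.

A learner may care about the mean of $R_T$ and also about several of its quantiles. These objectives conflict. Extra exploration protects against a rare misleading start, but it is paid for on typical runs. The problem is to determine which combinations of guarantees are achievable.

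**Known limits.** If an algorithm has expected regret at most $B$ on $\mathcal G$, then on some instance, with probability at least $\delta$,
$$R_T\ge\frac14\min\Big\{T,\ \frac{(K-1)T}{B}\log\frac1{4\delta}\Big\}\tag{1}$$
(Lattimore and Szepesvári, 2020, Theorem 17.1). This bound links the mean to a single quantile.

**Known guarantees.** Lee and Oh (2026, Theorem 1) proved that (1) has the right order, confirming a conjecture of Lattimore and Szepesvári. They add a bonus $c/n$ to the empirical mean of an arm pulled $n$ times. Writing $B=\frac32cK$, they obtain for every $\delta$, with probability $1-\delta$,
$$R_T\le B+\frac32\cdot\frac{KT}{B}\log\frac4\delta+\sum_k\Delta_k.\tag{2}$$
The coefficients of $\log(1/\delta)$ in (1) and (2) differ by a factor of more than $6$. These results also leave open whether the additive term $B$ is needed, whether other shapes of bonus do better, and how requirements at several confidence levels interact.

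**Contributions.** We answer these questions with non-asymptotic bounds.

(a) We prove that the guarantees of any algorithm, increased by $55\sqrt{KT}$, satisfy the inequality in the abstract wherever they are at most $T/8$ (Theorem 1).

(b) For any $q$ satisfying that inequality, we construct an index algorithm, PUCB (Profile UCB), that guarantees $q+11\sqrt{KT}$ (Theorem 2). No regularity of $q$ is required.

(c) We solve the trade-off addressed by (1) and (2). Let $q^\star=\sqrt{2(K-1)T\log(1/\delta)}$. Under an expected regret budget $B$, the best $(1-\delta)$-quantile is, to first order,
$$\mathsf F(B)=\begin{cases}\dfrac{(K-1)T\log(1/\delta)}{2B}+\dfrac{K-2}{K-1}\,B&\text{if }B\le B^\star:=\dfrac{q^\star}{2+2/\sqrt{K-1}},\\[2mm] q^\star&\text{if }B\ge B^\star.\end{cases}\tag{3}$$
We also show that for $K\ge3$, bonuses proportional to $1/n$ match any algorithm at all levels at once, up to a factor $\frac{K-1}{K-2}$ and the corrections in (a) and (b).

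## 2 Related Work

One line of work studies the regret tail on a fixed instance. It goes back to Audibert, Munos and Szepesvári (2009) and Salomon and Audibert (2011). Fan and Glynn (2025) showed that asymptotically optimal algorithms have heavy-tailed regret. Panda and Agrawal (2026) and Gupta, Sethi and Agrawal (2026) derived tail bounds for specific algorithms, with matching lower bounds in some cases.

We are concerned with guarantees that are uniform over instances. Simchi-Levi, Zheng and Zhu (2022, 2023) used bonuses of order $1/n$ to obtain light tails and identified the optimal orders in $T$ of the trade-off with the mean. Lee and Oh (2026) removed the remaining logarithmic factors, and theirs is the closest work to ours. The lower bound (1) follows the argument of Gerchinovitz and Lattimore (2016) for adversarial bandits. For high-probability bounds in that model, see also Neu (2015) and Bacchiocchi, Cesari and Colomboni (2026). These worst-case results are tight at best up to multiplicative constants.

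Our proofs use several existing techniques. The lower bound is a change of measure that raises an under-sampled arm, as in Gerchinovitz and Lattimore (2016). We additionally lower the other arms, tune both shifts to the realized allocation, and build the base instance from an extremal allocation.

The upper bound compares each arm with the smallest index reached by the best arm, as in the analysis of MOSS (Audibert and Bubeck, 2009). It then combines a pathwise relation between pull counts and empirical means with a deviation bound valid for all pull counts. Wang, Tzeng and Proutiere (2023) use this technique for best arm identification, with a deviation inequality of Magureanu, Combes and Proutiere (2014). That inequality carries a factor $(\log T)^K$, so we prove one without it (Lemma 2).

## 3 Limits on the Regret Distribution

We first define profiles and the feasibility condition. We then show that the condition is necessary.

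### 3.1 Regret profiles

Let $\mathcal D=(0,\frac12]\cup\{1\}$ and $x_\delta=\sqrt{2\log(1/\delta)}$. A tail bound at level $\delta=1$ would be vacuous, so we use this level to record the expected regret. We write $\Sigma$ for the probability simplex in $\mathbb R^K$, $\sigma(u)=\sqrt{u(1-u)}$, $a_+=\max\{a,0\}$ and $a_-=(-a)_+$.

**Definition 1.** A *profile* is a function $q:\mathcal D\to[0,\infty]$. An algorithm *guarantees* $q$ on a class of instances if, on every instance of the class,
$$\mathbb E[R_T]\le q(1)\qquad\text{and}\qquad\mathbb P[R_T>q(\delta)]\le\delta\quad\text{for all }\delta\le\tfrac12.$$
The value $\infty$ means that nothing is required at that level.

**Definition 2.** A profile $q$ is *feasible* if, for all $w\in\Sigma$ and all levels $\delta_1,\dots,\delta_K\in\mathcal D$ (repetitions allowed) at which $q$ is finite,
$$\sum_{k=1}^Kw_k\,q(\delta_k)\ \ge\ \sqrt T\sum_{k=1}^Kx_{\delta_k}\,\sigma(w_k).\tag{4}$$

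### 3.2 A necessary condition

For a profile $q$, let $\bar q(\delta)=q(\delta)+55\sqrt{KT}$ if this number is at most $T/8$, and $\bar q(\delta)=\infty$ otherwise.

**Theorem 1.** *If some algorithm guarantees $q$ on $\mathcal G$, then $\bar q$ is feasible.*

Three remarks help to read this result.

*(a) Only $K$ levels interact.* A family of requirements is feasible as soon as every subfamily of at most $K$ of them is.

*(b) Two arms.* For $K=2$, optimizing over $w$ turns (4) into
$$q(\delta)\,q(\delta')\ \ge\ \frac T2\Big(\sqrt{\log(1/\delta)}+\sqrt{\log(1/\delta')}\Big)^2$$
for all levels $\delta,\delta'$ at which $q$ is finite.

*(c) Some truncation is needed.* Every algorithm guarantees $q\equiv T$, and this profile violates (4) at very small levels.

### 3.3 Proof of Theorem 1

Assume that (4) fails for $\bar q$ at some levels $\delta_1,\dots,\delta_K$. Put $V=55\sqrt K$.

**Step 1. An extremal allocation.** For $\tau\in[0,1]$, define
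$$\phi_\tau(u)=\max_{j}\Big\{\tau x_{\delta_j}\sigma(u)-\frac{q(\delta_j)}{\sqrt T}u\Big\},\qquad\Phi(\tau)=\max_{w\in\Sigma}\sum_k\phi_\tau(w_k).$$
The function $\Phi$ is continuous, $\Phi(0)\le0$ and $\Phi(1)>V$. Fix $\tau\in(0,1)$ with $\Phi(\tau)=V$ and write $\phi=\phi_\tau$. Let $w$ be a maximizer, ordered so that $w_1$ is its largest coordinate.

The ratio $\phi(u)/u$ is nonincreasing, because $\sigma(u)/u$ is. Since $V>0$, some $x_{\delta_j}$ is positive, so $\phi(u)/u\to\infty$ as $u\to0$. If a coordinate of $w$ were zero, moving a small mass $\varepsilon$ to it from $w_1$ would change the objective by at least $\phi(\varepsilon)-\varepsilon\phi(w_1)/w_1>0$. Hence all $w_k$ lie in $(0,1)$.

For each $k$, let $(y_k,Q_k)=(\tau x_{\delta_j},\,q(\delta_j)/\sqrt T)$ for an index $j$ attaining the maximum in $\phi(w_k)$. Then $Q_k+V\le\sqrt T/8$, and on every instance of $\mathcal G$,
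$$\mathbb E[R_T]\le Q_k\sqrt T\ \text{ if }y_k=0,\qquad\mathbb P[R_T>Q_k\sqrt T]\le\min\{\tfrac12,e^{-y_k^2/2}\}\ \text{ if }y_k>0.\tag{5}$$

The function $u\mapsto\sum_k(y_k\sigma(u_k)-Q_ku_k)$ lies below $\sum_k\phi(u_k)$ and equals it at $w$. So $w$ maximizes it over $\Sigma$ as well. Set
$$c_k=\frac{y_k}{2\sigma(w_k)}.$$
The first-order conditions give a number $\lambda$ with $c_k(1-2w_k)-Q_k=\lambda$ for all $k$. Therefore
$$\phi(w_k)/w_k=2c_k(1-w_k)-Q_k=c_k+\lambda.$$
This shows that $c_1=\min_kc_k$ and that $V=\langle w,c\rangle+\lambda$. Eliminating $\lambda$,
$$Q_k+V=c_k(1-2w_k)+\langle w,c\rangle.\tag{6}$$
The right side is at least $c_k(1-w_k)$, and $w_k\le\frac12$ for $k\ge2$. Thus $c_k\le\sqrt T/4$ for $k\ge2$, and hence also for $k=1$.

**Step 2. The base instance.** Run the algorithm on the Gaussian instance with means $-c_k/\sqrt T$, whose gaps are at most $1/4$. Define
$$\omega_k=N_k(T)/T,\qquad r_k=\langle\omega,c\rangle-c_k,\qquad D=\langle w-\omega,c\rangle.$$
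Then $R_T/\sqrt T=\max_kr_k$. For $u\in[0,1]$, let
$$h_k(u)=\begin{cases}c_k\,(3-2w_k-u/w_k)_+&\text{if }w_k\le\frac12,\\ 2c_k\,(1-\max\{u,w_k\})&\text{if }w_k>\frac12,\end{cases}$$
and put $\xi_k=r_k+h_k(\omega_k)-Q_k$. By (6), $r_k-Q_k=V-D-2c_k(1-w_k)$. Consequently,
$$\xi_k\ge V-D+c_k(1-\omega_k/w_k)\qquad\text{if }w_k\le\tfrac12\text{ or }c_k=0,\tag{7}$$
$$\xi_1=V-D-2c_1(\omega_1-w_1)_+\qquad\text{if }w_1>\tfrac12.\tag{8}$$

**Step 3. Each $\xi_k$ is small on average.** Let $\rho_k=3/(2\sqrt{w_k})$. We claim that for all $u\in[0,1]$,
$$u\,h_k(u)^2\le y_k^2(1-u),\qquad h_k(u)\le\rho_ky_k,\qquad h_k(u)\le3c_k(1-u).\tag{9}$$
To check this, drop the index $k$. Note that $y^2=4c^2w(1-w)$ and $\rho y=3c\sqrt{1-w}$.

Suppose that $w\le\frac12$. The first inequality only needs checking when $t=u/w\le3-2w$, and there it follows from
$$4(1-w)(1-wt)-t(3-2w-t)^2=(1-t)^2(4-4w-t)\ge0.$$
The second follows from $(3-2w)^2\le9(1-w)$. For the third, the affine function $3-2w-u/w$ is at most $3(1-u)$ at both $u=0$ and $u=1$.

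Suppose that $w>\frac12$. If $u\le w$, then $uh(u)^2\le y^2(1-w)\le y^2(1-u)$. If $u\ge w$, the first inequality follows from $u(1-u)\le w(1-w)$. The other two are immediate. This proves (9).

Let $\mathcal A$ be the event that $R_T$ is at most its smallest median. Then $\mathbb P[\mathcal A]\ge\frac12$ and $\mathbb E[R_T\mid\mathcal A]\le\mathbb E[R_T]$. If $y_k=0$, then $h_k=0$, and (5) gives
$$\mathbb E[\xi_k\mid\mathcal A]\le0.\tag{10}$$
If $y_k>0$, then (5) shows that this median is at most $Q_k\sqrt T$, so $r_k\le Q_k$ on $\mathcal A$. By (9) and $c_k\le\sqrt T/4$, Lemma 1 below applies with $m=-c$. It yields
$$\mathbb E[(\xi_k)_+\mid\mathcal A]\le18\rho_k=27/\sqrt{w_k}.\tag{11}$$

**Step 4. The $\xi_k$ cannot all be small.** Assume first that $w_1\le\frac12$ or $c_1=0$. Then (7) holds for every $k$, and so $\sum_kw_k\xi_k\ge V$. By (10) and (11), $V\le27\sum_k\sqrt{w_k}\le27\sqrt K$, a contradiction.

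Assume now that $w_1>\frac12$ and $c_1>0$. Then every $c_k$ is positive, so (11) holds for all $k$. Let
$$P=\sum_{k\ge2}c_k(w_k-\omega_k)_+.$$
We have $D=\sum_{k\ge2}(c_k-c_1)(w_k-\omega_k)$ with $c_k\ge c_1$, and $(\omega_1-w_1)_+\le\sum_{k\ge2}(w_k-\omega_k)_+$. Hence $D_++c_1(\omega_1-w_1)_+\le P$, and (8) gives
$$\xi_1\ge V+D_+-2P.$$
For $k\ge2$, (7) gives $c_k(w_k-\omega_k)_+\le w_k\big((\xi_k)_++D_+\big)$. Since $\sum_{k\ge2}w_k\le\frac12$,
$$2P\le D_++2\sum_{k\ge2}w_k(\xi_k)_+.$$
The last two displays imply $V\le2\sum_kw_k(\xi_k)_+$. By (11), $V\le54\sqrt K$, again a contradiction. ∎

**Lemma 1.** *Let $m\in\mathbb R^K$ satisfy $\max_jm_j-\min_jm_j\le\sqrt T/4$. Let $y>0$ and $\rho\ge\frac32$. Suppose that $\mathbb P[R_T>Q\sqrt T]\le e^{-y^2/2}$ on every instance of $\mathcal G$. Let $h:[0,1]\to[0,\infty)$ satisfy*
$$u\,h(u)^2\le y^2(1-u),\qquad h(u)\le\rho y,\qquad h(u)\le\tfrac34\sqrt T(1-u)$$
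*for all $u$. Fix an arm $k$, and put $\omega_j=N_j(T)/T$ and $r=m_k-\langle\omega,m\rangle$. Then, on the Gaussian instance with means $\mu=m/\sqrt T$,*
$$\mathbb E\big[(r+h(\omega_k)-Q)_+\mathbf 1\{r\le Q\}\big]\le9\rho.$$

*Proof.* Write $u=\omega_k$, $h=h(u)$ and $\xi=r+h-Q$. On $\{r\le Q\}$ we have $\xi\le h\le\rho y$, so we may assume that $y\ge1$. Let
$$U=\frac1{\sqrt T}\sum_{t:A_t=k}(X_t-\mu_k),\qquad U'=\frac1{\sqrt T}\sum_{t:A_t\ne k}(X_t-\mu_{A_t}).$$
Consider the instance obtained by raising arm $k$ by $a/\sqrt T$ and lowering every other arm by $a'/\sqrt T$. Its likelihood ratio with respect to the base instance is
$$L_{a,a'}=\exp\Big(aU-a'U'-\tfrac12\big(a^2u+a'^2(1-u)\big)\Big).$$
On this instance, $R_T/\sqrt T\ge r+(a+a')(1-u)$. It belongs to $\mathcal G$ whenever $a,a'\ge0$ and $a+a'\le\frac34\sqrt T$.

Let $\mathcal N$ be the set of such pairs with $a/\rho\in\{0,\dots,\lfloor y\rfloor\}$ and $a'\in\{0,\dots,\lfloor y^2\rfloor\}$. Define
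$$Z=\log\Big(1+e^{y^2/2}\sum_{(a,a')\in\mathcal N}L_{a,a'}\,\mathbf 1\{r+(a+a')(1-u)>Q\}\Big).$$
By the assumed tail bound, each term of the sum has expectation at most $e^{-y^2/2}$. Jensen's inequality and $y\ge1$ give
$$\mathbb E[Z]\le\log\big(1+(1+y)(1+y^2)\big)\le2y.$$

Consider an outcome with $r\le Q$ and $\xi>\rho+1$. Put $g=Q-r+\rho+1$, so that $1\le g<h$. In particular $h>0$, which forces $u<1$. Let $a$ be $g$ rounded down to a multiple of $\rho$, and let $a'=\lfloor gu/(1-u)\rfloor$. This pair lies in $\mathcal N$, since
$$a\le\rho y,\qquad a'\le\frac{g^2u}{1-u}\le y^2,\qquad a+a'\le\frac g{1-u}\le\tfrac34\sqrt T.$$
Moreover, $(a+a')(1-u)>g-\rho-1=Q-r$. Hence $\log L_{a,a'}\le Z-y^2/2$. We also have
$$a^2u+a'^2(1-u)\le\frac{g^2u}{1-u}\le y^2\frac{g^2}{h^2}\le y^2\frac gh.$$
Combining these two facts,
$$\frac{y^2}2\Big(1-\frac gh\Big)\le Z+hU_-+\frac{hu}{1-u}U'_+.$$
Multiply by $2h/y^2$, and use $h-g=\xi-\rho-1$ and the assumptions on $h$. We obtain
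$$\xi\le\rho+1+\frac{2\rho}yZ+\frac{2U_-}{\max\{u,\rho^{-2}\}}+2U'_+.\tag{12}$$
This bound is trivial when $\xi\le\rho+1$, so it holds on all of $\{r\le Q\}$.

The variable $U'$ is a martingale sum with mean zero and variance at most $1$, so $\mathbb E[2U'_+]=\mathbb E|U'|\le1$. For $s>0$, the event $U_->s\max\{u,\rho^{-2}\}$ implies $L_{-s,0}\ge e^{s^2/(2\rho^2)}$. By Markov's inequality, it has probability at most $e^{-s^2/(2\rho^2)}$. Integrating over $s$, the term containing $U_-$ in (12) has expectation at most $\sqrt{2\pi}\rho$. The right side of (12) is nonnegative, and its expectation is at most $(5+\sqrt{2\pi})\rho+2\le9\rho$. ∎

## 4 The Profile UCB Algorithm

We now show that feasibility is sufficient, on the whole sub-Gaussian class.

### 4.1 The algorithm

Call $\beta:\{1,\dots,T\}\to\mathbb R$ a *bonus for $q$* if it has the following two properties:
$$\beta(n)\ge x_\delta\sqrt{\frac1n-\frac1T}-\frac{q(\delta)}T\qquad\text{for all }n\text{ and all }\delta\in\mathcal D,\tag{13}$$
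$$\sum_{k:\,n_k\ge1}n_k\beta(n_k)\le0\qquad\text{for all integers }n_1,\dots,n_K\ge0\text{ with sum }T.\tag{14}$$

If $q$ is feasible and not identically infinite, then
$$\beta_q(n)=\sup_{\delta:\,q(\delta)<\infty}\Big\{\sqrt{2\Big(\frac1n-\frac1T\Big)\log\frac1\delta}-\frac{q(\delta)}T\Big\}$$
is a bonus for $q$. Property (13) holds by definition. Property (14) is (4) with $w_k=n_k/T$, after taking the supremum over each $\delta_k$. Finally, $\beta_q>-\infty$, so (14) applied to $(n,T-n,0,\dots,0)$ shows that $\beta_q(n)$ is finite.

> **Algorithm 1: PUCB.**
> **Input:** a bonus $\beta$. Set $\gamma=3\sqrt{T/K}$.
> Pull each arm once.
> For $t=K+1,\dots,T$, pull an arm maximizing the index
> $$\hat\mu_k+\beta(N_k)+\gamma/N_k,$$
> where $N_k$ and $\hat\mu_k$ are the current pull count and empirical mean of arm $k$.

### 4.2 Analysis of PUCB

**Theorem 2.** *If $\beta$ is a bonus for $q$, then PUCB guarantees $q+11\sqrt{KT}$ on $\mathcal S$. In particular, $q+11\sqrt{KT}$ can be guaranteed on $\mathcal S$ for every feasible $q$.*

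*Proof.* Let arm $1$ be optimal. Draw the rewards of each arm in advance, and let $S_k(n)$ be the sum of the first $n$ rewards of arm $k$ minus $n\mu_k$. For real $v\in[0,T]$ and integer $n\ge1$, define
$$M(v)=\max\Big\{\sum_{k\ge2}S_k(n_k):n_k\ge0,\ \sum_{k\ge2}n_k\le v\Big\},\qquad W(n,v)=M(v)-v\,\frac{S_1(n)+\gamma}n.$$

Let $n$ minimize $(S_1(n)+\gamma)/n+\beta(n)$ over $\{1,\dots,N_1(T)\}$. For $k\ge2$, let $n_k=N_k(T)-1$, and put $v=\sum_{k\ge2}n_k$. Then $n+v\le T$.

If $n_k\ge1$, then at its last pull, arm $k$ had an index at least as large as that of arm $1$. Thus
$$\mu_k+\frac{S_k(n_k)+\gamma}{n_k}+\beta(n_k)\ \ge\ \mu_1+\frac{S_1(n)+\gamma}n+\beta(n).$$
Multiply by $n_k$, sum over these arms, and apply (14) to $(T-v,n_2,\dots,n_K)$. Since $R_T\le K+\sum_{k\ge2}n_k\Delta_k$, we get
$$R_T\le K(1+\gamma)+W(n,v)-v\beta(n)-(T-v)\beta(T-v).\tag{15}$$

Let $\alpha_1=\sqrt{1/n-1/T}$ and $\alpha_0=\sqrt{1/(T-v)-1/T}$. Since $\alpha_1\ge\alpha_0$,
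$$\big(v\alpha_1+(T-v)\alpha_0\big)^2\ge v^2\alpha_1^2+(T^2-v^2)\alpha_0^2=v+\frac{v^2}n.$$
Applying (13) at $n$ and at $T-v$ therefore gives
$$v\beta(n)+(T-v)\beta(T-v)\ge x_\delta\sqrt{v+v^2/n}-q(\delta).$$
Insert this in (15) and use $K(1+\gamma)\le4\sqrt{KT}$. On every run and for every $\delta\in\mathcal D$,
$$R_T\le q(\delta)+4\sqrt{KT}+W(n,v)-x_\delta\sqrt{v+v^2/n}.$$
For $\delta=1$, conclude by part (i) of Lemma 2. For $\delta\le\frac12$, we have $x_\delta\ge1$ and conclude by part (ii). ∎

**Lemma 2.** *On every instance of $\mathcal S$:*

*(i) $\mathbb E\big[\sup_{n,v}W(n,v)\big]\le2\sqrt{KT}$.*

*(ii) For each $x\ge1$, with probability at least $1-e^{-x^2/2}$,*
$$W(n,v)\le x\sqrt{v+v^2/n}+7\sqrt{KT}\qquad\text{for all }n\ge1\text{ and }v\in[0,T].$$

The proof is in Appendix A. Applying Theorem 2 to the profile $\bar q$ of Theorem 1 shows that index algorithms suffice.

**Corollary 1.** *Suppose that an algorithm guarantees $q$ on $\mathcal G$. Then a single instance of PUCB guarantees $q(\delta)+66\sqrt{KT}$ on $\mathcal S$, simultaneously at all levels $\delta$ with $q(\delta)+55\sqrt{KT}\le T/8$.*

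## 5 Sharp Trade-offs

### 5.1 Expected regret against one quantile

**Corollary 2.** *Let $\delta\le\frac12$ and $B\in(0,\infty]$, and let $\mathsf F$ be given by (3).*

*(i) Some instance of PUCB satisfies, on all of $\mathcal S$,*
$$\mathbb E[R_T]\le B+11\sqrt{KT}\qquad\text{and}\qquad\mathbb P\big[R_T>\mathsf F(B)+11\sqrt{KT}\big]\le\delta.$$

*(ii) If an algorithm satisfies $\mathbb E[R_T]\le B$ and $\mathbb P[R_T>Q]\le\delta$ on all of $\mathcal G$, then*
$$Q\ge\min\big\{T/8,\ \mathsf F(B+55\sqrt{KT})\big\}-55\sqrt{KT}.$$

*Proof.* Consider the profile with $q(1)=B$, $q(\delta)=Q$ and $q=\infty$ elsewhere. We show that it is feasible if and only if $Q\ge\mathsf F(B)$.

Suppose that $j$ of the levels in (4) equal $\delta$, and that these coordinates have total weight $v$. By concavity of $\sigma$, the right side of (4) is at most $x_\delta\sqrt{Tv(j-v)}$, with equality for equal weights.

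If $j=K$, then $v=1$ and the constraint is $Q\ge q^\star$. This is the only constraint when $B=\infty$. Among the values $j<K$, the most demanding is $j=K-1$, which requires
$$(1-v)B+vQ\ge x_\delta\sqrt{Tv(K-1-v)}\qquad\text{for all }v\in(0,1].$$
Divide by $v$ and set $s^2=(K-1)/v-1$. The requirement becomes
$$Q\ge f(B):=\sup_{s\ge\sqrt{K-2}}\Big\{x_\delta\sqrt T\,s-B\,\frac{s^2-K+2}{K-1}\Big\}.$$
For $B\le B^\star$, the unconstrained maximizer $s=\sqrt{K-1}\,q^\star/(2B)$ is admissible, and $f(B)$ equals the first line of (3). The function $f$ is nonincreasing and $f(B^\star)=q^\star$. Hence $\max\{q^\star,f(B)\}=\mathsf F(B)$, as claimed.

Part (i) now follows from Theorem 2. For (ii), let $\bar B$ and $\bar Q$ be $B$ and $Q$ increased by $55\sqrt{KT}$. We may assume that $\bar Q\le T/8$. If $\bar B\le T/8$, Theorem 1 gives $\bar Q\ge\mathsf F(\bar B)$. Otherwise it gives $\bar Q\ge q^\star$. In that case $\bar B>q^\star\ge B^\star$, so $\mathsf F(\bar B)=q^\star$. ∎

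Since $\mathsf F$ is nonincreasing and $B\,\mathsf F(B)$ is nondecreasing, changing $B$ by a factor $1+o(1)$ changes $\mathsf F(B)$ by a factor $1+o(1)$. The optimal quantile under the budget $B$ is thus $(1+o(1))\mathsf F(B)$ whenever $\delta\to0$, $B/\sqrt{KT}\to\infty$ and $\mathsf F(B)\le T/8$. This holds uniformly in $K$.

**Example 1.** Without a budget, the minimax $(1-\delta)$-quantile is $q^\star=\sqrt{2(K-1)T\log(1/\delta)}$ to first order, whereas optimizing (2) gives $\sqrt{6KT\log(1/\delta)}$. The smallest expected regret compatible with this quantile is, to first order, $q^\star/4$ for two arms and $3q^\star/8$ for ten arms. The fraction tends to $1/2$ as $K$ grows.

### 5.2 Bonuses proportional to $1/n$

**Corollary 3.** *(i) For every $b>0$, the algorithm that pulls each arm once and then maximizes $\hat\mu_k+(b+\gamma)/N_k$ guarantees on $\mathcal S$ the profile*
$$(K-1)b+\frac{T\log(1/\delta)}{2b}+11\sqrt{KT}.$$

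*(ii) Let $K\ge3$. Suppose that an algorithm guarantees $q$ on $\mathcal G$, and that $\bar q$ is finite at some level $\delta\le\frac12$. Then there is a single $b>0$ such that*
$$\bar q(\delta)\ge(K-2)b+\frac{T\log(1/\delta)}{2b}\qquad\text{for all }\delta\in\mathcal D.$$

*Proof.* (i) The function $\beta(n)=b/n-Kb/T$ satisfies (14). It satisfies (13) for $q(\delta)=(K-1)b+Tx_\delta^2/(4b)$, because $x\alpha\le b\alpha^2+x^2/(4b)$. The constant term of $\beta$ does not affect the choice of arms, so Theorem 2 applies.

(ii) By Theorem 1, $\bar q$ is feasible. For each level at which it is finite, define
$$I_\delta=\big\{b>0:\ (K-2)b+Tx_\delta^2/(4b)\le\bar q(\delta)\big\},\qquad b_\delta=\tfrac12x_\delta\sqrt{T/(K-2)}.$$
For $\delta\le\frac12$, (4) with uniform $w$ gives $\bar q(\delta)\ge x_\delta\sqrt{(K-1)T}$. So $I_\delta$ is a compact interval containing $b_\delta$. The interval $I_1=(0,\bar q(1)/(K-2)]$, when defined, is nonempty and closed in $(0,\infty)$. By Helly's theorem on the line and compactness, it suffices to show that any two of these intervals meet.

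Suppose instead that some $b$ lies strictly to the right of $I_\delta$ and strictly to the left of $I_{\delta'}$. Then $b_\delta<b<b_{\delta'}$. Put $s=x_\delta\sqrt T/(2b)$ and $u=1/(1+s^2)$, and define $s'$ and $u'$ from $\delta'$ in the same way. Then $u'<\frac1{K-1}<u$. Since $b\notin I_\delta$, for all $t\in[0,1]$,
$$\sqrt T\,x_\delta\,\sigma(t)-t\,\bar q(\delta)\ \ge\ b\Big[1-(K-1)t-\big(\sqrt{1-t}-s\sqrt t\big)^2\Big],\tag{16}$$
with strict inequality for $t>0$. The same holds for $\delta'$ and $s'$.

Let $j$ be the largest integer with $ju+(K-1-j)u'\le1$. Then $0\le j\le K-2$. Give $j$ coordinates the weight $u$ and the level $\delta$. Give $K-1-j$ coordinates the weight $u'$ and the level $\delta'$. Give the last coordinate the remaining weight, which lies in $[0,u)$, and the level $\delta$.

The square in (16) vanishes for the first $K-1$ coordinates and is at most $1$ for the last. Summing (16), the right side of (4) exceeds its left side by more than $b[K-(K-1)-1]=0$. This contradicts feasibility. ∎

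## 6 Conclusion

A single family of inequalities describes the worst-case regret guarantees that a stochastic bandit algorithm can meet simultaneously. Index algorithms attain all of them, and Gaussian rewards are the hardest sub-Gaussian case. The description applies to bounds below $T/8$ and is accurate to an additive $O(\sqrt{KT})$. It therefore gives sharp constants for guarantees much larger than $\sqrt{KT}$, but it does not determine the constant in the minimax expected regret.

Three questions remain: (i) how does the region shrink when the horizon is unknown? (ii) what replaces (4) when gap-dependent guarantees are also required? (iii) what is the corresponding region in linear bandits and episodic reinforcement learning?

## Appendix A. Proof of Lemma 2

For real $\theta$, let
$$E_k(\theta)=\sup_{n\ge0}\big(\theta S_k(n)-\theta^2n/2\big)\ge0.$$
Ville's inequality for nonnegative supermartingales gives $\mathbb P[E_k(\theta)>t]\le e^{-t}$. In other words, $2E_k(\theta)$ is stochastically dominated by a $\chi^2_2$ variable. These variables are independent across arms.

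**Part (i).** For $\theta>0$, we have $M(T)\le\theta T/2+\theta^{-1}\sum_{k\ge2}E_k(\theta)$. Taking $\theta=\sqrt{2K/T}$ gives $\mathbb E[M(T)]\le\sqrt{2KT}$.

Let $Y=\sup_{n\ge1}(-S_1(n)-\gamma)_+/n$. For $y>0$, the event $Y>y$ implies $E_1(-2y)>2\gamma y$. Hence $\mathbb P[Y>y]\le e^{-2\gamma y}$ and $\mathbb E[Y]\le1/(2\gamma)$. Since $W(n,v)\le M(T)+TY$, the expectation in (i) is at most $(\sqrt2+\frac16)\sqrt{KT}$.

**Part (ii).** *Step 1. A good event.* For $v,y>0$, the event $M(v)>y\sqrt v$ implies $2\sum_{k\ge2}E_k(y/\sqrt v)>y^2$. Its probability is thus at most $\mathbb P[\chi^2_{2K}>y^2]$. We use the bound $\mathbb P[\chi^2_d>(\sqrt d+t)^2]\le e^{-t^2/2}$ for $t\ge0$, which follows from Laurent and Massart (2000, Lemma 1). It shows that the square of $(M(v)/\sqrt v-\sqrt{2K})_+$ is dominated by $\chi^2_2$.

Set $z=x+3$, $J=\lceil z\rceil$, $I=\lceil z^2/2\rceil$ and $\eta=\sqrt{K/T}$, so that $\gamma=3/\eta$. Let $v_j=(j/J)^2T$ and $\theta_i=i\eta$, and define
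$$\zeta=\max_{1\le j\le J}\Big(\frac{M(v_j)}{\sqrt{v_j}}-\sqrt{2K}\Big)_+,\qquad\zeta'=\max_{1\le i\le I}\sqrt{2E_1(-\theta_i)}.$$
By independence and a union bound over the pairs $(i,j)$,
$$\mathbb P[\zeta^2+\zeta'^2>z^2]\le IJ\,\mathbb P[\chi^2_4>z^2]\le(1+z)(1+z^2/2)^2e^{-z^2/2}\le e^{-x^2/2}.$$
The last step uses $(1+z)(1+z^2/2)^2\le e^{3z-9/2}$ for $z\ge4$. This holds at $z=4$, and the logarithmic derivative of the left side is at most $5/z<3$. From now on, assume that $\zeta^2+\zeta'^2\le z^2$.

*Step 2. Arms $2,\dots,K$.* For $v\in[0,T]$, choose the smallest $j\ge1$ with $v_j\ge v$. Then $\sqrt{v_j}\le\sqrt v+\sqrt T/J$. Since $\zeta\le J$,
$$M(v)\le(\sqrt{2K}+\zeta)\sqrt{v_j}\le\sqrt{2KT}+\zeta\sqrt v+\sqrt T.\tag{17}$$

*Step 3. Arm $1$.* Fix $n\ge1$ and put $y=-S_1(n)/n$. By definition of $\zeta'$, we have $2\theta_iy-\theta_i^2\le\zeta'^2/n$ for all $i\le I$. We claim that
$$y\le\frac{\zeta'}{\sqrt n}+\eta+\frac1{\eta n}.\tag{18}$$
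This is clear if $y\le\eta$. Otherwise, take the largest $i\le I$ with $\theta_i\le y$. Then $\theta_i\le\zeta'/\sqrt n$. If $i<I$, then $y\le\theta_i+\eta$ and (18) holds. If $i=I$, then
$$y\le\frac{\theta_I}2+\frac{z^2}{2\theta_In}\le\frac{\zeta'}{\sqrt n}+\frac1{\eta n}.$$

*Step 4. Combining the bounds.* By (17), (18) and the Cauchy–Schwarz inequality,
$$W(n,v)\le(x+3)\sqrt{v+v^2/n}+\sqrt{2KT}+\sqrt T+v\eta-\frac{2v}{\eta n}.$$
Moreover,
$$3\sqrt{v+v^2/n}\le3\sqrt T+\frac{3v}{\sqrt n}\le3\sqrt T+\frac98v\eta+\frac{2v}{\eta n}.$$
Since $v\eta\le\sqrt{KT}$ and $K\ge2$, we conclude that
$$W(n,v)-x\sqrt{v+v^2/n}\le\Big(\sqrt2+\frac4{\sqrt2}+\frac{17}8\Big)\sqrt{KT}\le7\sqrt{KT}.\qquad∎$$
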